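# Sampling top-$k$ Mallows rankings: linear time and the limits of inversion vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a top-$k$ ranking can be sampled from the Mallows model. Collas and Irurozki do it in time $O(k\log k)$ by drawing an inversion vector and decoding it. We give an exact sampler with optimal expected time $O(k)$, uniformly in the number of items and the dispersion. It extends to multistage ranking models with nonincreasing stage distributions. We then show that decoding item by item cannot achieve this time. On inversion vectors drawn from a Mallows model with dispersion $\theta$, every online decoder needs time $\Omega(k\log\min\{k,1/\theta\}/\log b)$ with $b$-bit words, even if each rank may be wrong by a polynomial in $b$. The same bound holds for evaluating the probability of a ranking online. For complete rankings with polynomially small $\theta$, both bounds are tight.

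## 1 INTRODUCTION

Simulated rankings are a basic tool in social choice and preference learning. They are often drawn from the Mallows model (MM) [18], in which the probability of a ranking decays exponentially, at rate $\theta$, with its Kendall's-$\tau$ distance to a consensus $\sigma_0$. A top-$k$ ranking records only the first $k$ of the $n$ items.

Collas and Irurozki [7] sample a top-$k$ ranking in time $O(k\log k)$. They draw $k$ independent entries of an inversion vector, which takes linear time, and then convert them into items. We ask how much of the logarithmic cost of this conversion is necessary.

**Motivation.** The concentric mixtures of [7] combine expert and non-expert voters. Both extremes are easy to sample. For constant $\theta>0$ one can walk along a linked list, and for $\theta=0$ one can use the Fisher–Yates shuffle. Noisy but informative voters lie in between, where neither method gives linear time. This range includes $\theta\asymp1/n$, the scaling at which the expected distance is a nontrivial fraction of its maximum [3, 19].

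**Our contributions.**

- We sample top-$k$ Mallows rankings exactly in expected time $O(k)$ for all $n$ and $\theta$ (Theorem 6). This covers complete rankings, the generalized MM and concentric mixtures.
- We give a data structure that, given any $s$, removes an exactly uniform item among the first $s$ items of a list, in constant expected amortized time (Theorem 5).
- We prove an unconditional average-case lower bound for decoding inversion vectors online, exactly or approximately, and for evaluating probabilities online (Theorem 9). It also shows that the prefixes in Theorem 5 cannot be replaced by intervals.
- We observe that the bound of [7] cannot be improved in general without random access (Proposition 11).

For $k=n$, $\theta\le n^{-\epsilon}$ and words of $\Theta(\log n)$ bits, the resulting complexities are as follows.

| Task | Expected time |
|---|---|
| Sampling on a pointer machine | $\Theta(n\log n)$ |
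| Online decoding or evaluation on a word RAM | $\Theta(n\log n/\log\log n)$ |
| Sampling on a word RAM | $\Theta(n)$ |

**Related work.** Exact samplers for the MM use repeated insertion [10] or the multistage representation [12, 13], as [7] does. General data structures accelerate them. Dietz [9] maintains a list under insertions, deletions, access by index and index queries in amortized time $O(\log n/\log\log n)$. Offline methods can be faster: Chan and Pătraşcu [5] count inversions in time $O(n\sqrt{\log n})$. We know of no earlier exact sampler that takes linear time for all dispersions, even when $k=n$.

The samplers of [6, 17] concern a different distribution, defined through a distance between top-$k$ lists. The lower bounds of [1] concern generating each entry of a permutation locally from shared randomness.

Our sampler uses two classical ideas from random variate generation, Khinchine's representation of monotone distributions and the squeeze method [8]. That approximate ranks are cheaper than exact ones is known from approximate indexed lists [2] and sloppy heaps [11]. Our task is to obtain an exact distribution at that lower cost, for prefixes of all lengths at once.

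Our main lower bound uses the chronogram method of Fredman and Saks [14], who proved the worst-case bound for list indexing. Here the inputs must follow the MM, every query is also a deletion, and answers may be approximate.

Section 2 fixes the models. Section 3 presents the sampler, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the supplementary materials.

## 2 PRELIMINARIES

The consensus is given as a read-only array of items, so we may name the items $0,\dots,n-1$ in consensus order. A top-$k$ ranking $(x_1,\dots,x_k)$ is built in $k$ stages, where stage $j$ removes item $x_j$. The *rank* of a remaining item is the number of smaller remaining items.

Let $V_j\in\{0,\dots,n-j\}$ be the rank of $x_j$ when it is removed. The *inversion vector* $(V_1,\dots,V_k)$ determines the ranking. For $k=n$, its sum is the Kendall's-$\tau$ distance to $\sigma_0$.

In a *multistage model* [13], the $V_j$ are independent with laws $p_j$. We call the model *monotone* if every $p_j$ is nonincreasing. The top-$k$ marginal of the MM $M(\sigma_0,\theta)$, $\theta\ge0$, is the case

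$$p_j(v)=\frac{q^v}{\psi_{n,j}},\qquad \psi_{n,j}=\sum_{u=0}^{n-j}q^u,\qquad q=e^{-\theta}. \tag{1}$$

The generalized MM [12] allows a separate $\theta_j\ge0$ at each stage.

Our algorithms run on a word RAM with $b\ge\log_2 n$ bits per word, the usual arithmetic and bit operations, and random words. The highest set bit of a word can be found in constant time [15]. For exact sampling we take $q$ to be a *short rational*, that is, a ratio of integers of $O(1)$ words. We use the following result of Bringmann and Friedrich [4], also stated as Fact 3 in [16].

**Fact.** *Let $q\in(0,1)$ be a short rational, let $N$ fit in $O(1)$ words, and let $\Pr(G=g)=(1-q)q^g$ for $g\ge0$. Then $\min\{G,N\}$ can be sampled exactly in expected time $O(1)$.*

If a geometric variate is instead counted as one operation, our upper bounds hold for every real $\theta\ge0$.

## 3 SAMPLING TOP-$k$ RANKINGS IN LINEAR TIME

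In this section we generate the items without first choosing their ranks. The basic operation is $\mathrm{Draw}(s)$, which removes and returns a uniformly random item among the first $s$ remaining items. The next lemma shows why it suffices. Its first part is the discrete form of Khinchine's representation.

**Lemma 1.** *Let $p$ be a nonincreasing law on $\{0,\dots,N-1\}$, and put $p(N)=0$. Then*

$$\Pr(S=s)=s\,\big(p(s-1)-p(s)\big),\qquad 1\le s\le N, \tag{2}$$

*defines a law, and a uniform element of $\{0,\dots,S-1\}$ has law $p$. If $p(v)\propto q^v$ for a short rational $q\in(0,1]$, then $S$ can be sampled in expected time $O(1)$.*

We implement $\mathrm{Draw}(s)$ by proposing an item and testing whether its rank is below $s$. An estimate with error $O(s^{3/4})$ settles the test except with probability $O(s^{-1/4})$. In the remaining cases we can afford an exact computation costing $O(s^{1/4})$. The difficulty is to support this at all scales $s$ with constant maintenance cost per draw.

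### 3.1 Comparing ranks

**The array.** We use a virtual infinite array $A$, initially $A[z]=z$, and a front pointer $\ell$, initially $0$. The fictitious items $n,n+1,\dots$ are never returned, since $s$ never exceeds the number of real items left.

Each position $z\ge\ell$ is either *live* or a *hole*. The live positions hold the remaining items in order. Let $\mathrm{rank}(z)$ be the number of live positions in $[\ell,z)$.

A draw turns one position into a hole. The operation $\mathrm{Compact}(z)$ moves the live items of $[\ell,z)$ to the right end of that range, preserving their order. It clears the holes of the range and advances $\ell$ by their number. Ranks at positions $z$ and beyond are unchanged. After $t$ draws,

$$\ell+\#\text{holes}=t,\qquad z-t\le \mathrm{rank}(z)\le z. \tag{3}$$

Holes are recorded in a bitmap, cut into chunks of $w=\lceil\log_2(k+1)\rceil$ bits. A table built in time $O(k)$ gives the number of ones in a chunk. We also list the at most $k$ chunks that have ever contained a hole.

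**Segments.** A dyadic interval $I=[a2^g,(a+1)2^g)$ is *admissible* if

$$a2^g-\ell\ \ge\ \lfloor 2^g/2\rfloor .$$

The *segments* are the maximal admissible intervals. The *initial* segments, for $\ell=0$, are $\{0\}$ and $[2^g,2^{g+1})$ for $g\ge0$.

**Lemma 2.** *The segments partition $[\ell,\infty)$. The segment $I$ containing $z$ can be found in time $O(1)$ and satisfies*

$$(z-\ell+1)/3\le |I|\le 2(z-\ell+1). \tag{4}$$

*At any time there are at most three segments of each size. During $k$ draws, at most $2k/2^g$ non-initial segments of size $2^g$ appear, and none appears if $2^g\ge k$.*

**Counters.** For a segment of size $2^g$ and $i=1,2,3,4$, its *level-$i$ blocks* are its dyadic subintervals of size $2^{\lceil ig/4\rceil}$. Each block has a counter of its holes, so creating a hole changes one bit and four counters.

Counters are set up lazily. The initial segments start *valid*, with zero counters, and all other intervals start invalid. A compaction invalidates the segments that meet its range. Whenever an invalid segment is accessed, we first *build* it: we compute its counters from the bitmap and mark it valid.

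**Snapshots.** Let $E_I=2^{\lceil3g/4\rceil}$ be the size of the level-3 blocks of $I$. A *snapshot* of $I$ stores the current rank of the left endpoint of each of these blocks. It expires after $E_I$ further draws, and it is discarded if $I$ is invalidated.

The test $\mathrm{Less}(z,y)$ proceeds as follows.

1. Find the segment $I$ containing $z$. Take a snapshot unless $I$ has an unexpired one.
2. Read the snapshot value $\hat r$ for the block containing $z$.
3. If $|\hat r-y|\ge E_I$, report whether $\hat r<y$. Otherwise compute $\mathrm{rank}(z)$ from the counters and the bitmap, and compare it with $y$.

**Lemma 3.** *$\mathrm{Less}(z,y)$ correctly decides whether $\mathrm{rank}(z)<y$. Apart from builds and snapshots, it takes time $O(1)$ if $|\mathrm{rank}(z)-y|\ge2E_I$, and time $O(|I|^{1/4})$ otherwise.*

All these data are kept in a hash table, where absent keys have their initial values. Lemmas 3 and 4 count a table access as one step. The proof of Theorem 5 accounts for hashing.

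### 3.2 The sampler

> **Algorithm 1: $\mathrm{Draw}(s)$**
>
> **If $s\le k^2$:**
>
> 1. Choose $y$ uniformly in $[s,2s)$. If $\mathrm{Less}(\ell+4s,y)$, run $\mathrm{Compact}(\ell+4s)$ and repeat this step.
> 2. Choose $z$ uniformly in $[\ell,\ell+4s)$ until $z$ is live and $\mathrm{Less}(z,s)$ holds.
>
> **If $s>k^2$:**
>
> 3. Choose $z$ uniformly in $[0,s+k)$ until $z$ is live and $\mathrm{rank}(z)<s$. The inequality is automatic if $z<s$. Otherwise test it by scanning the listed chunks.
>
> **In both cases,** make $z$ a hole and return $A[z]$.

The threshold in step 1 is random so that no sequence of requests can keep forcing the exact computation.

**Lemma 4.** *In every execution of $k$ draws, the compactions, builds and snapshots take total time $O(k)$.*

**Theorem 5.** *Given $k\le n$, Algorithm 1 serves any $k$ requests $\mathrm{Draw}(s_1),\dots,\mathrm{Draw}(s_k)$ in expected time $O(k)$, including initialization, using $O(k)$ words. Each $s_j$ may depend on the earlier outputs. Conditionally on the past and on $s_j$, the $j$-th output is exactly uniform among the first $s_j$ remaining items.*

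To sample a ranking, we draw independent $S_j$ from the laws (2) associated with the $p_j$ and set $x_j=\mathrm{Draw}(S_j)$.

**Theorem 6.** *A top-$k$ ranking from any monotone multistage model can be sampled exactly in expected time $O(k)$, plus the time to draw $S_1,\dots,S_k$. For the MM and the generalized MM with short rational parameters, the total expected time is $O(k)$. The constant does not depend on $n$ or on the dispersions.*

This is optimal, since the output has $k$ items. It also improves the other sampling tasks of [7].

**Corollary 7.** *With short rational parameters, $m$ top-$k$ rankings from a concentric mixture of two MMs can be sampled in expected time $O(mk)$. After $O(n)$ preprocessing of a top-$k$ ranking, each of its linear extensions under the MM can be sampled in expected time $O(n-k)$.*

## 4 LOWER BOUNDS

### 4.1 Decoding and evaluating online

Our sampler usually does not learn the rank of the item it returns. We now show that translating between ranks and items is more expensive than sampling.

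**Definition 8.** An online *$\Delta$-decoder* receives $V_j$ at stage $j$. Before seeing $V_{j+1}$, it must output and remove a remaining item whose rank is within $\Delta$ of $V_j$. An online *evaluator* receives $x_j$ and must output $V_j$ before seeing $x_{j+1}$.

Any item-by-item implementation of the sampler in [7] is a $0$-decoder. By (1), the probability of $(x_1,\dots,x_j)$ is a known constant times $q^{V_1+\dots+V_j}$. Reporting this exponent after each item is equivalent to evaluation.

We use the cell-probe model. Memory cells have $b$-bit addresses and contents, and only reads and writes are charged. The algorithm knows $n,k,\theta$ and the stage number. Everything else that it retains between stages is in memory. Preprocessing is free, and randomization is allowed provided that the answers are always correct. Since a word RAM has $O(1)$ registers, lower bounds in this model apply to its running time.

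**Theorem 9.** *Let $b\ge\log_2n$, let $\Delta\ge0$ be an integer, and let $K=\min\{k,1/\theta\}\ge1$, with $1/0=\infty$. On inputs distributed according to (1), every online $\Delta$-decoder makes at least*

$$\frac{k}{240}\left\lfloor\frac{\log K}{3\log\big(2^{25}(\Delta+1)^2b^2\big)}\right\rfloor$$

*probes in expectation. The same bound, with $\Delta=0$, holds for every online evaluator.*

**Corollary 10.** *Let $k=n$, $b=\Theta(\log n)$ and $\theta\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Online evaluation, and online $\Delta$-decoding with $\Delta\le(\log n)^{O(1)}$, have expected complexity $\Theta(n\log n/\log\log n)$. Online decoding in expected time $O(n)$ requires $\Delta=n^{\Omega(1)}$.*

A structure that draws from any requested interval of $\Delta+1$ consecutive ranks gives a $\Delta$-decoder. Hence Theorem 5 fails for intervals of length $n^{o(1)}$. In particular, when stage laws are revealed online, monotonicity cannot be weakened to unimodality.

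### 4.2 Sampling without random access

In a *pointer machine*, each item is a record, each record has $O(1)$ pointer fields, and there are $O(1)$ pointer registers. Pointers are obtained only by copying, following a field or allocating a record. An item is output through a register that points to it. We allow any fixed initial memory and arbitrary randomized computation on other data. An elementary counting argument applies to all such samplers, online or not.

**Proposition 11.** *If $k\ge2$ and $\min\{n,1/\theta\}\ge8$, sampling a top-$k$ ranking from $M(\sigma_0,\theta)$ on a pointer machine takes expected time $\Omega(k\log\min\{n,1/\theta\})$.*

For $k=n$ and $\theta\le n^{-\epsilon}$, decoding with a balanced search tree matches this bound.

## 5 CONCLUSIONS

Sampling a top-$k$ Mallows ranking has expected complexity $\Theta(k)$, so the whole logarithmic factor in [7] can be removed. For complete rankings with polynomially small dispersion, a better online decoder can save only a factor $\log\log n$.

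Theorem 9 does not cover algorithms that see their whole input in advance. Indeed, offline evaluation of complete rankings is faster [5]. We leave open whether a ranking can be sampled together with its exact distance to the consensus in linear time. Our results are asymptotic, and we have not measured running times.

# Supplementary Materials

## A Proof of Lemma 1

The numbers in (2) are nonnegative, and telescoping gives $\sum_{s>v}\Pr(S=s)/s=p(v)$. Summing over $v$ shows that they add up to one. This proves the first part.

Now let $p(v)=p(0)q^v$. If $q=1$, then $S=N$. Otherwise take independent $X\sim p$ and $G$ as in the Fact, and put $S=\min\{N,X+1+G\}$. For every $v<s$,

$$\Pr(X=v,S=s)=\begin{cases}p(0)(1-q)q^{s-1},&s<N,\\ p(0)q^{N-1},&s=N.\end{cases}$$

Both expressions equal $p(s-1)-p(s)$, so $S$ has law (2).

It remains to sample $X$ (see also [16]). If $(1-q)N\ge1$, draw copies of $G$ until one is below $N$. Each succeeds with probability $1-q^N\ge1-1/e$. Otherwise propose a uniform $v<N$ and accept it if a fresh copy of $G$ is at least $v$. This happens with probability $q^v\ge(1-1/N)^{N-1}\ge1/e$. Every copy of $G$ may be capped at $N$, so the Fact applies. ∎

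## B Proof of Lemma 2

Every singleton $\{z\}$ with $z\ge\ell$ is admissible. All sufficiently large dyadic intervals containing $z$ start at $0$ and are inadmissible. Since dyadic intervals are nested or disjoint, the segments partition $[\ell,\infty)$.

Halves of admissible intervals are admissible. An interval is therefore a segment exactly when it is admissible and its dyadic parent is not.

Let $I$ be the segment containing $z$. Admissibility gives the upper bound in (4). The parent of $I$ is inadmissible, so it starts before $\ell+|I|$. It has length $2|I|$ and contains $z$, which gives the lower bound.

Thus only $O(1)$ sizes need to be tested to find $I$. Also, all segments of size $2^g$ lie in $[\ell,\ell+3\cdot2^g)$, so there are at most three.

Finally, a non-initial segment of size $2^g$ has a parent starting at $a2^{g+1}$ with $a\ge1$. This parent is inadmissible, so

$$a2^g\le(2a-1)2^g<\ell\le k.$$

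There are at most $k/2^g$ such values of $a$, and none if $2^g\ge k$. Each parent has two halves. ∎

## C Proof of Lemma 3

Since $\ell$ never decreases, an interval is a segment during a single period of time. In that period every new hole in it updates its counters, and every compaction meeting it invalidates them. Hence valid segments have correct counters.

Let $|I|=2^g$. By Lemma 2, the segments before $I$ have size at most $6|I|$, and there are $O(1+g)$ of them. To count the holes in $[\ell,z)$, we add:

- the level-4 counters of these segments;
- $O(2^{g/4})$ counters of $I$ at each of the levels 3, 2 and 1;
- $O(2^{g/4})$ bits of the level-1 block containing $z$.

This gives $\mathrm{rank}(z)$ in time $O(2^{g/4})$. A snapshot has the same cost, by a running sum over the level-3 counters.

Let $u$ be the left endpoint of the level-3 block containing $z$. Since the snapshot was taken, there have been fewer than $E_I$ draws and no compaction meeting $I$. Hence $\hat r-E_I<\mathrm{rank}(u)\le\hat r$. Also $0\le\mathrm{rank}(z)-\mathrm{rank}(u)<E_I$. Therefore

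$$|\hat r-\mathrm{rank}(z)|<E_I.$$

So the estimate gives the correct answer whenever it is used, and it is used whenever $|\mathrm{rank}(z)-y|\ge2E_I$. ∎

## D Proof of Lemma 4

**Compactions.** Step 1 compacts a range of length $4s$ only if it has fewer than $2s$ live positions. This costs $O(s)$ and advances $\ell$ by more than $2s$. Since $\ell\le k$, the total cost is $O(k)$.

**Builds.** A segment of size $2^g$ has at most $2^{3g/4}$ level-1 blocks. The holes in a block of length $h$ are counted in time $O(1+h/w)$, and the other counters follow by addition. A build therefore costs

$$O(2^{3g/4}+2^g/w). \tag{5}$$

By (4), the segments invalidated by one compaction have total length at most $12s$. We charge their rebuilding to that compaction.

Every other build is the first build of a non-initial segment. By Lemma 2, these cost

$$\sum_{g:\,2^g<k}\frac{2k}{2^g}\,O\!\left(2^{3g/4}+\frac{2^g}{w}\right)=O\!\left(k\sum_{g\ge0}2^{-g/4}+\frac{k\log (k+1)}{w}\right)=O(k).$$

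**Snapshots.** A snapshot costs $O(2^{g/4})$, and there are three kinds.

- The first snapshot after a build is covered by the bound (5) for that build.
- Snapshots are requested only when $s\le k^2$, and hence only for segments of size at most $10k^2$. The first snapshots of the initial segments thus cost $O(\sqrt k)$ in total.
- Every other snapshot replaces an expired one. We charge it to the $E_I\ge2^{3g/4}$ draws that made the old one expire. A draw is charged by at most three segments of each size, so its total charge is $\sum_gO(2^{-g/2})=O(1)$. ∎

## E Proof of Theorem 5

**Correctness.** When step 1 ends, $\mathrm{rank}(\ell+4s)\ge y\ge s$. The range in step 2 therefore contains the first $s$ live positions. By (3), so does the range in step 3. Both steps propose uniformly and accept exactly these positions. The output is thus uniform among them, whatever the past.

**Time.** We bound the work not covered by Lemma 4. Suppose first that $s\le k^2$. Every call to Less concerns a segment of size at most $10s$. By Lemma 3, it costs $O(1)$ unless the rank and the threshold differ by $O(s^{3/4})$, in which case it costs $O(s^{1/4})$.

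In step 1, the threshold is uniform on $s$ values. The expensive case has conditional probability $O(s^{-1/4})$, so an iteration has expected cost $O(1)$. There are at most $2k$ iterations overall, because each one ends the step or advances $\ell$.

In step 2, distinct live positions have distinct ranks. The expensive case again has conditional probability $O(s^{-1/4})$. Each trial has expected cost $O(1)$ and succeeds with probability $1/4$.

If $s>k^2$, each trial of step 3 succeeds with probability $s/(s+k)\ge1/2$. It needs a scan, of cost $O(k)$, with probability at most $k/s<1/k$. Its expected cost is again $O(1)$.

**Storage.** Apart from the work in Lemma 4, a draw writes $O(1)$ table entries. Every execution therefore stores $O(k)$ keys, each of $O(1)$ words. We use universal hashing with chaining and $\Theta(k)$ buckets. The sequence of accessed keys is independent of the hash function, so each access has expected cost $O(1)$. Initializing the buckets and the bit-counting table takes time $O(k)$. ∎

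## F Proofs of Theorem 6 and Corollary 7

By Theorem 5, given the past and $S_j$, the rank $V_j$ is uniform on $\{0,\dots,S_j-1\}$. By Lemma 1, its law given the past is $p_j$. The $V_j$ are therefore independent with the required laws. The same two results give the time bounds.

For a mixture, first choose the component of each ranking.

For linear extensions, list the $n-k$ unused items in consensus order. Given the top-$k$ ranking, $V_{k+1},\dots,V_n$ are independent with laws (1). These are the stage laws of the MM on that list, so Theorem 6 applies. ∎

## G Preliminaries for the lower bounds

Put $W=\lfloor\min\{n,1/\theta\}/2\rfloor$ and suppose $W\ge3$. For $j\le k/2$, the variable $V_j$ has at least $W$ possible values, and $q^v\ge e^{-1/2}$ for $v<W$. Hence

$$e^{-1/2}W\le\psi_{n,j}\le\min\{n,1+1/\theta\}\le2W+3\le3W.$$

It follows that

$$p_j(v)\le\frac2W\quad\text{for all }v,\qquad p_j(v)\ge\frac1{5W}\quad\text{for }0\le v<W. \tag{6}$$

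## H Proof of Theorem 9

We treat both tasks together, with $\Delta=0$ for evaluators. By fixing the random choices, we may assume that the algorithm is deterministic. Put

$$\lambda=2^{16}(\Delta+1)^2,\qquad \rho=512\lambda b^2,\qquad m=\left\lfloor\frac{\log K}{3\log\rho}\right\rfloor .$$

Let $T$ be the expected number of probes. We must show $T\ge km/240$. We may assume $m\ge1$, so that $K^{1/3}\ge2^{25}$ and $W\ge K/3$. Since $m\le b$, we may also assume $T\le kb$.

Fix $1\le i\le m$, and write $L=\rho^i\le K^{1/3}$ and $L'=\rho^{i-1}$. Consider a stage $t\in(k/4,k/2]$. There are at least $k/5$ such stages. Divide the earlier stages $j$ into three groups:

- the *old* stages, $j\le t-L$;
- the *epoch*, $t-L<j\le t-L'$;
- the *recent* stages, $t-L'<j<t$.

An *epoch cell* is a cell whose last write before stage $t$ occurred in the epoch. Let $\Pi_{t,i}$ be the event that stage $t$ probes an epoch cell. We will show that

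$$\operatorname{avg}_t\Pr(\Pi_{t,i})\ge1/48. \tag{7}$$

For fixed $t$, different values of $i$ give disjoint sets of epoch cells. Summing (7) thus gives $T\ge m(k/5)/48$, as required.

**Step 1: a correct answer reveals a count.** The *old rank* of an item is its rank just after the old stages. For $0\le u<W$, *query $u$* denotes the following input at stage $t$. For a decoder it is $V_t=u$. For an evaluator it is the item of old rank $u$.

Call $u$ *far* if $|V_j-u|>L+2\Delta$ for all $t-L<j<t$. By (6) and $4\Delta+1\le L$,

$$\Pr(u\text{ is not far})\le L\cdot3L\cdot\frac2W\le18K^{-1/3}\le\frac18. \tag{8}$$

Given the past, every far query is a legal input and has probability at least $1/(5W)$. For decoders this is (6). For evaluators, the item removed at a stage $j\in(t-L,t)$ has old rank in $[V_j,V_j+L]$. The item of old rank $u$ therefore remains. Its current rank is at most $u<W$, so (6) applies again.

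Let $x$ be the item removed at stage $t$ on a far query $u$. Let $y_j$ be its rank just before stage $j$, so that $y_{t-L+1}$ is its old rank. Let $V'_j$ be the true rank of the item removed at stage $j$, so that $|V'_j-V_j|\le\Delta$. Then

$$y_j=y_{j+1}+\mathbb 1[V'_j\le y_{j+1}],\qquad t-L<j<t.$$

For a decoder $|y_t-u|\le\Delta$, and for an evaluator $y_{t-L+1}=u$. In both cases all of $y_{t-L+1},\dots,y_t$ are within $L+\Delta$ of $u$. Since $u$ is far, each indicator equals $\mathbb 1[V_j\le u]$. Thus

$$y_{t-L+1}-y_t=C(u):=\#\{j:\ t-L<j<t,\ V_j\le u\}. \tag{9}$$

Consequently the old inputs, the value $u$ and the output determine $C(u)$ to within $\Delta$. For a decoder, subtract $u$ from the old rank of the output. For an evaluator, subtract the output from $u$.

**Step 2: the counts contain many independent variables.** Put

$$R=L/\lambda=512b^2L',\qquad h=\lfloor W/(3R)\rfloor.$$

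Since $W\ge3R$, we have $Rh\ge W/6$. Cut $[0,3Rh)$ into $R$ consecutive bins of length $3h$, and cut each bin into left, middle and right thirds.

By (6), each of the $2Rh$ values in the outer thirds has probability at least $1/(5W)\ge1/(30Rh)$. We can therefore generate each $V_j$ of the epoch independently as follows. With probability $1/15$, stage $j$ is *active* and $V_j$ is uniform on the outer thirds. Otherwise $V_j$ follows a residual law. An active value consists of three independent uniform parts: its bin, its offset within a third, and its side, left or right.

Let $Z$ record which stages are active and everything about $V_1,\dots,V_{t-1}$ except the sides of the active values. Let $n_c$ be the number of active values in bin $c$, and let $X_c$ count those on the left. Given $Z$, the $X_c$ are independent with laws $\mathrm{Bin}(n_c,1/2)$. If $u$ is in the middle third of bin $c$, then

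$$C(u)-X_c\ \text{ is a function of }Z\text{ and }u. \tag{10}$$

The variable $n_c$ is binomial with mean $(L-L')/(15R)\ge\lambda/30$. Chebyshev's inequality gives $\Pr(n_c<\lambda/60)\le120/\lambda$. Every atom of $\mathrm{Bin}(a,1/2)$ is at most $a^{-1/2}$. Hence any guess that is conditionally independent of $X_c$ given $Z$ is within $\Delta$ of $X_c$ with probability at most

$$\frac{120}{\lambda}+(2\Delta+1)\sqrt{\frac{60}{\lambda}}\le\frac18. \tag{11}$$

**Step 3: recent writes carry little information.** Let $M$ list the cells written in the recent stages, with their contents at the start of stage $t$. It has a prefix-free encoding with $2b+1\le3b$ bits per cell and one final bit.

Each stage is recent for fewer than $L'$ values of $t$. Averaged over $t$, the expected number of recent probes is thus at most $L'T/(k/5)\le5bL'$. The entropy of $M$, in bits, satisfies

$$\operatorname{avg}_tH(M)\le15b^2L'+1\le R/32.$$

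Since the $X_c$ are conditionally independent,

$$\sum_c I(X_c;M\mid Z)\le I(X_1,\dots,X_R;M\mid Z)\le H(M).$$

Compare the law of $(Z,M,X_c)$ with the law obtained by resampling $X_c$ given $Z$ alone. By Pinsker's inequality, their total variation distance is at most $\sqrt{I(X_c;M\mid Z)/2}$.

Now let $U$ be uniform on the middle thirds, independently of the past. Its bin is uniform. By (10), (11) and concavity, every guess $\hat C$ computed from $(t,Z,M,U)$ satisfies

$$\operatorname{avg}_t\Pr\big(|\hat C-C(U)|\le\Delta\big)\le\frac18+\sqrt{\frac{\operatorname{avg}_tH(M)}{2R}}\le\frac14. \tag{12}$$

**Step 4: simulation.** From $Z$, reconstruct the memory and the remaining items after the old stages. Overwrite this memory with $M$. The result agrees with the true memory before stage $t$, except possibly on epoch cells.

Run stage $t$ on this memory with query $U$, and form the guess of Step 1. If the run produces no usable answer, guess $0$. Whenever $U$ is far and the true run on query $U$ probes no epoch cell, the two runs coincide and the guess is within $\Delta$ of $C(U)$. By (8) and (12),

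$$\operatorname{avg}_t\Pr(U\text{ is far and the true run on }U\text{ probes an epoch cell})\ge1-\frac18-\frac14=\frac58.$$

Finally, $U$ is uniform on $Rh\ge W/6$ values. Given the past, each far value is the actual query with probability at least $1/(5W)$. Therefore

$$\operatorname{avg}_t\Pr(\Pi_{t,i})\ge\frac{Rh}{5W}\cdot\frac58\ge\frac1{48}.$$

This proves (7). ∎

## I Proof of Corollary 10

Here $\log K=\Theta(\log n)$. Theorem 9 and the trivial bound $n$ give expected time

$$\Omega\!\left(\frac{n\log n}{\log\big((\Delta+1)\log n\big)}\right).$$

This implies all the lower bounds. For the upper bounds, store the items in Dietz's structure [9]. Each stage of either task uses one query and one deletion. ∎

## J Proof of Proposition 11

Here $W\ge4$. By (6), every top-$k$ ranking has probability at most $(2/W)^{\lfloor k/2\rfloor}$.

The pointer and output instructions form an alphabet of constant size $\gamma\ge2$. Since the initial memory is fixed, the sequence of these instructions determines the output. At most $2\gamma^\tau$ rankings can therefore be produced within $\tau$ steps, and

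$$\Pr(\text{time}\le\tau)\le2\gamma^\tau(2/W)^{\lfloor k/2\rfloor}.$$

The right side is at most $1/2$ when $\tau\log_2\gamma\le\lfloor k/2\rfloor\log_2(W/2)-2$. Together with the trivial bound $k$, this gives expected time $\Omega(k\log W)$. ∎
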